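\documentclass[a4paper]{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\E{{\mathbf E}}
\def\P{{\mathbf P}}
\def\R{{\mathbf R}}
\def\C{{\mathbf C}}
\def\NN{{\mathfrak N}}
\def\dif{\,\mathrm d}
\def\Id{\operatorname{Id}}
\def\KR{{\mathrm{KR}}}

\begin{document}
\title[Optimal transport for DPP and independent points]{Optimal transport for determinantal point processes: an exact comparison with independent points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that a determinantal point process is never more expensive to match than independent points drawn from the squared moduli of its eigenfunctions. This holds with constant one, for every cost and every target, in mean and for exponential moments. We characterize the functionals which obey this comparison. In any Polish metric space, the distance between two independent copies of a projection process is likewise dominated by the norm of a Poisson sum of dipoles of intensity $2|K|^2$. Chaining bounds also pass from independent to determinantal points without loss.
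\end{abstract}
\maketitle

\section{Introduction}

Since the work of Macchi \cite{Ma}, determinantal point processes (DPP) have been the basic model for random points which repel each other. Optimal transport measures how evenly such points are spread. For a cost $c\ge0$, the matching cost of two configurations $\xi=\{x_1,\dots,x_n\}$ and $\zeta=\{z_1,\dots,z_n\}$ is
\[
W_c(\xi,\zeta)=\min_{\sigma\in\mathfrak S_n}\sum_{j=1}^n c(x_{\sigma(j)},z_j).
\]
For independent points, this quantity is the subject of a detailed theory, see \cite{AKT,AST}. One would like to use that theory for DPP.

Decreusefond and Moroz \cite{DM} asked how the eigenfunctions $\phi_j$ of the kernel control transport costs. They proposed to bound the Wasserstein distance between two projection DPP by the distances between the densities $|\phi_j|^2$, as one could if the $j$-th point were drawn from $|\phi_j|^2$ independently of the others. That bound does not hold as stated (Section~\ref{sec:two}). The question behind it remains: in what sense may a DPP be replaced by these independent points?

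Existing estimates do not answer it. The best general ones \cite{LRY,BDG,GA1,GA2} combine bounds on variances or moments with Fourier or multiscale analysis. They give orders of magnitude, for costs which are functions of a Euclidean or Riemannian distance, under regularity assumptions on the intensity. Exact comparisons are available with the Poisson process \cite{BY}. For instance, negative association \cite{Ly} implies the supermodular order \cite{CV}, and partial matching costs are supermodular \cite{Sh}. But the Poisson process retains nothing of the rigidity of a DPP, and two simple processes with exactly $n$ points cannot be ordered in the supermodular sense unless their pair correlations coincide.

We show that the replacement is always valid as an upper bound. Let $\xi$ be a projection DPP, let $(\phi_1,\dots,\phi_n)$ be \emph{any} orthonormal basis of the range of its kernel, and let $Y$ consist of independent points with densities $|\phi_1|^2,\dots,|\phi_n|^2$. Then, for every cost $c$, every configuration $\zeta$ and every $\lambda>0$,
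\begin{equation}\label{eq:main}
\E\,W_c(\xi,\zeta)\le \E\,W_c(Y,\zeta),\qquad
\E\,e^{\lambda W_c(\xi,\zeta)}\le \E\,e^{\lambda W_c(Y,\zeta)}.
\end{equation}
The matching is optimized on both sides. Theorem~\ref{thm:main} proves this for a class of functionals which is the largest possible (Theorem~\ref{thm:converse}), and it also covers kernels which are not projections. It follows that no projection DPP is more expensive to match than an i.i.d.\ sample with the same intensity.

A localized basis is not always available, so we also give a comparison which does not involve a basis (Theorem~\ref{thm:dipole}). The independent model is then a Poisson sum of dipoles $\delta_y-\delta_x$ with intensity $2|K(x,y)|^2$. Its covariance is a fixed multiple of that of the DPP, at all scales. Finally, Theorem~\ref{thm:chain} treats a whole class of costs at once. It yields a bracketing inequality for suprema of linear statistics in the norm given by their true variance, with no uniform bound on the test functions.

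Several ingredients are classical. For pair interactions, our basic identity is Slater's splitting of the energy into a direct term and an exchange term \cite{Sl}. The four point condition for assignments and its link with tree metrics belong to the theory of valuated matroids \cite{DW,HM}. What is new is that they fit together: the exchange term of an $n$-body functional keeps its sign under a two-point condition, and every matching cost satisfies this condition. Theorem~\ref{thm:chain} uses Hirschman's form of the three lines lemma \cite{Hi}, much as \cite{SBT} does for trace inequalities. All our comparisons are upper bounds, and we do not obtain a comparison for arbitrary convex functionals.

Section~\ref{sec:dpp} collects what we need about DPP. Section~\ref{sec:cost} establishes the positivity property of matching costs. The comparison theorems are proved in Section~\ref{sec:comp} and applied in Section~\ref{sec:app}.

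\section{Determinantal point processes}\label{sec:dpp}

We refer to \cite{HKPV,Ly} for the standard facts used here. Let $(E,d)$ be a complete separable metric space with a Radon measure $m$. We write $\NN^{(n)}_E$ for the set of measures $\delta_{x_1}+\dots+\delta_{x_n}$, where repetitions are allowed, and we identify functions on $\NN_E^{(n)}$ with symmetric functions on $E^n$. We put $[n]=\{1,\dots,n\}$. All functions are measurable.

All kernels have finite rank. Let $\phi_1,\dots,\phi_n\in L^2(E,m)$ be such that
\begin{equation}\label{eq:K}
K(x,y)=\sum_{j=1}^n\phi_j(x)\overline{\phi_j(y)}
\end{equation}
defines an operator $K\le\Id$. The DPP of kernel $K$ has correlation functions $\det(K(x_i,x_j))$ and intensity $\rho(\mathrm dx)=K(x,x)\,m(\mathrm dx)$. If the $\phi_j$ are orthonormal, it is a projection DPP. It then has $n$ points, with joint density
\[
\frac1{n!}\bigl|\det(\phi_j(x_i))\bigr|^2,
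\]
and both marginals of the symmetric measure
\[
\kappa(\mathrm dx,\mathrm dy)=|K(x,y)|^2\,m(\mathrm dx)\,m(\mathrm dy)
\]
equal $\rho$. In this case $\operatorname{Var}\int f\dif\xi=\frac12\int(f(y)-f(x))^2\dif\kappa$.

In general the DPP has at most $n$ points. We add a point $\partial$ to $E$ and complete each configuration with copies of $\partial$, so that it has exactly $n$ points.

\begin{definition}
The \emph{independent model} of the decomposition \eqref{eq:K} is $Y=\sum_j\delta_{Y_j}$, where the $Y_j$ are independent and $Y_j$ has distribution
\[
p_j=|\phi_j|^2m+(1-\|\phi_j\|^2)\,\delta_\partial .
\]
\end{definition}

For the spectral decomposition, $Y$ is what the algorithm of \cite{HKPV} would produce if one kept its Bernoulli variables and then drew one point from each active eigenfunction separately.

\begin{lemma}\label{lem:dilate}
The $\phi_j$ extend to an orthonormal family on $E\sqcup[n]$, with the counting measure on $[n]$. The map which sends $[n]$ to $\partial$ transforms the resulting projection DPP into the DPP of kernel $K$, and its independent model into $Y$.
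\end{lemma}
\begin{proof}
The Gram matrix $A$ of the $\phi_j$ has the same nonzero eigenvalues as $K$, so $A\le\Id$. Extend $\phi_j$ by the $j$-th column of $(\Id-A)^{1/2}$. The new family is orthonormal, and the correlation functions on $E$ are unchanged.
\end{proof}

The difference of two independent copies can also be read from a single projection DPP. For a map $q$, we denote by $q\xi$ the image measure of $\xi$.

\begin{lemma}\label{lem:double}
Let $\xi,\xi'$ be independent copies of a projection DPP with $n$ points, and let $q$ map $E$ to a finite set $F$. There are a finite set $\hat E$, a map $\hat q:\hat E\to F$ and an orthonormal family $(\hat\phi_{v,i},\,v\in F,\,i\in[n])$ in $\ell^2(\hat E)$, whose DPP $\hat\xi$ and independent points $\hat Y_{v,i}$ have the following properties.
\begin{enumerate}
\item The measure $\hat q\hat\xi-n\sum_{v\in F}\delta_v$ has the distribution of $q\xi-q\xi'$.
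\item For $v\ne w$, we have $\sum_i\P(\hat q(\hat Y_{v,i})=w)=2\kappa(q^{-1}v\times q^{-1}w)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\beta_v$ be the positive matrix with entries $\int_{q^{-1}v}\overline{\phi_i}\phi_j\dif m$. Then
\[
\sum_v\beta_v=\Id,\qquad \operatorname{trace}(\beta_v\beta_w)=\kappa(q^{-1}v\times q^{-1}w).
\]
By Andr\'eief's identity, the counts $\xi(q^{-1}v)$ have generating function $\det(\sum_vz_v\beta_v)$.

Let $V:\C^n\to\C^{F\times[n]}$ be the isometry with blocks $\beta_v^{1/2}$. Put $Q=VV^*$, and let $\Pi_v$ be the projection on the block $\{v\}\times[n]$. Since $V^*\Pi_vV=\beta_v$, the block counts of the DPP of kernel $Q$ are distributed as $q\xi$. Its complement in $F\times[n]$ is the DPP of kernel $\Id-Q$.

Take for $\hat E$ two copies of $F\times[n]$, for $\hat q$ the first coordinate, and
\[
\hat\phi_{v,i}=Qe_{v,i}\oplus(\Id-Q)e_{v,i},
\]
where $(e_{v,i})$ is the standard basis. This is an orthonormal basis of the range of $Q\oplus(\Id-Q)$. A block diagonal kernel gives independent processes on the two copies, which proves (1). For $w\neq v$, we have $\P(\hat q(\hat Y_{v,i})=w)=2\|\Pi_wQe_{v,i}\|^2$. The sum over $i$ is twice the squared Hilbert--Schmidt norm of $\beta_w^{1/2}\beta_v^{1/2}$, which proves (2).
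\end{proof}

\section{Functionals derived from optimal transport}\label{sec:cost}

A real symmetric kernel $B$ is \emph{conditionally positive} if $\sum_{a,b} w_aw_bB(x_a,x_b)\ge0$ for all finite families of points $x_a$ and reals $w_a$ with $\sum_a w_a=0$. Equivalently, for one point $o$, or for all of them, the kernel
\[
B_o(x,y)=B(x,y)-B(x,o)-B(o,y)+B(o,o)
\]
is positive semidefinite.

\begin{definition}
A function $\Phi:\NN_E^{(n)}\to[0,\infty)$ is of \emph{positive type} if, for every $\eta\in\NN_E^{(n-2)}$, the kernel
\[
(x,y)\longmapsto\Phi(\eta+\delta_x+\delta_y)
\]
is conditionally positive. For two random elements of $\NN_E^{(n)}$, we write $\xi\preceq\zeta$ if $\E\,\Phi(\xi)\le\E\,\Phi(\zeta)$ for every $\Phi$ of positive type.
\end{definition}

If $\Phi$ is of positive type, so is $\xi\mapsto\Phi(q\xi)$ for any map $q$. Hence the order is preserved by taking images.

\begin{lemma}\label{lem:cp}
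Let $B$ be conditionally positive.
\begin{enumerate}
\item For $\lambda>0$, the kernel $e^{\lambda B}$ is positive semidefinite. Thus $e^{\lambda\Phi}$ is of positive type whenever $\Phi$ is.
\item If $w$ is a complex measure with $w(E)=0$ and $B\in L^1(|w|\otimes|w|)$, then $\iint B(x,y)\dif w(x)\dif\overline w(y)\ge0$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $e^{\lambda B(x,y)}=a(x)a(y)e^{\lambda B_o(x,y)}$ for a positive function $a$, so (1) follows from Schur's product theorem.

For (2), we may assume $w\ne0$ and choose $o$ with $B(\cdot,o)\in L^1(|w|)$. Replacing $B$ by $B_o$ does not change the integral. The kernel $B_o$ is bounded on $E_M^2$, where $E_M=\{x:B_o(x,x)\le M\}$. For large $M$, write the restriction of $w$ to $E_M$ as $h\nu$, with $\nu$ a probability measure on $E_M$ and $h$ bounded. If the $X_a$ are i.i.d.\ with distribution $\nu$, then
\[
0\le\E\sum_{a,b\le N}h(X_a)\overline{h(X_b)}B_o(X_a,X_b)
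=N(N-1)\iint_{E_M^2}B_o\dif w\dif\overline w+O(N).
\]
Divide by $N^2$, and let $N$ and then $M$ tend to infinity.
\end{proof}

\begin{theorem}\label{thm:cost}
For every finite cost $c\ge0$ and every configuration $\zeta$ with $n$ points, the function $W_c(\cdot,\zeta)$ is of positive type.
\end{theorem}
\begin{proof}
Fix $\eta$ and put $B(x,y)=W_c(\eta+\delta_x+\delta_y,\zeta)$. We first check that
\begin{equation}\label{eq:four}
B(x,y)+B(u,v)\ge\min\{B(u,y)+B(x,v),\ B(v,y)+B(x,u)\}.
\end{equation}
Regard $x,y,u,v$ and the points of $\eta$ and $\zeta$ as distinct vertices, even if some positions coincide. Superpose an optimal matching of $\eta+\delta_x+\delta_y$ with $\zeta$ and an optimal matching of $\eta+\delta_u+\delta_v$ with $\zeta$. The vertices $x,y,u,v$ have degree one and the others have degree two. The path issued from $x$ always enters $\zeta$ through the first matching and leaves it through the second, so it ends at $u$ or at $v$. Exchange the two matchings along this path. The total cost is unchanged, and we obtain matchings for one of the two pairs of problems on the right of \eqref{eq:four}. This proves \eqref{eq:four}.

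For $v=o$, inequality \eqref{eq:four} reads
\[
B_o(x,y)\ge\min\{B_o(x,u),B_o(u,y)\}.
\]
Taking $u=o$ shows that $B_o\ge0$. For each $r\ge0$, the relation $B_o(x,y)>r$ is symmetric and transitive. On a finite set, its indicator is therefore a sum of kernels $\mathbf 1_A(x)\mathbf 1_A(y)$. Hence $B_o=\int_0^\infty\mathbf 1_{\{B_o>r\}}\dif r$ is positive semidefinite.
\end{proof}

\begin{remark}
The second half of the proof only uses \eqref{eq:four}. It therefore applies to all finite nonnegative M-convex functions, see \cite{HM}, and positive type is preserved by sums and mixtures.
\end{remark}

\section{Comparison between point processes}\label{sec:comp}

\subsection{Independent points}

\begin{theorem}\label{thm:main}
Let $\xi$ be the DPP of kernel $K$, and let $Y$ be the independent model of any decomposition \eqref{eq:K}. Then $\xi\preceq Y$. In particular, \eqref{eq:main} holds for every cost, every target $\zeta$ and every $\lambda>0$.
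\end{theorem}

When $K$ is not a projection, $c(\partial,z)$ is the price of leaving the target point $z$ unmatched.

\begin{proof}
By Lemma~\ref{lem:dilate}, we may assume that the $\phi_j$ are orthonormal. Let $\Phi$ be of positive type with $\E\,\Phi(Y)<\infty$. For $1\le k\le n$, put
\[
\Psi_k=\frac1{\sqrt{k!}}\det(\phi_j(x_i))_{i,j\le k},\qquad
u_k(x_1,\dots,x_n)=\Psi_k(x_1,\dots,x_k)\prod_{j>k}\phi_j(x_j).
\]
Write $\langle u,v\rangle_\Phi=\int\Phi\,u\overline v\dif m^{\otimes n}$. Then
\[
\langle u_1,u_1\rangle_\Phi=\E\,\Phi(Y),\qquad \langle u_n,u_n\rangle_\Phi=\E\,\Phi(\xi).
\]
Since $\Phi$ is symmetric, permutations of the variables preserve this form. Each $u_k$ is a linear combination of permuted copies of $u_1$, so all the integrals below converge absolutely.

Let $k\ge2$, and let $T_i$ exchange the variables $x_i$ and $x_k$. Expansion of the determinant gives
\[
u_k=\frac1{\sqrt k}\Bigl(u_{k-1}-\sum_{i<k}T_iu_{k-1}\Bigr).
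\]
We have $T_iu_k=-u_k$, and $u_{k-1}$ is antisymmetric in its first $k-1$ variables. Therefore
\begin{equation}\label{eq:exchange}
\begin{aligned}
\langle u_k,u_k\rangle_\Phi&=\sqrt k\,\langle u_{k-1},u_k\rangle_\Phi\\
&=\langle u_{k-1},u_{k-1}\rangle_\Phi-(k-1)\langle u_{k-1},T_{k-1}u_{k-1}\rangle_\Phi .
\end{aligned}
\end{equation}
Fix all the variables except $x_{k-1}$ and $x_k$, call $\eta$ the configuration they form, and put
\[
w(x)=\Psi_{k-1}(x_1,\dots,x_{k-2},x)\,\overline{\phi_k(x)}\prod_{j>k}\phi_j(x_j).
\]
The last scalar product in \eqref{eq:exchange} is the integral, over the fixed variables, of
\[
\iint\Phi(\eta+\delta_x+\delta_y)\,w(x)\overline{w(y)}\dif m(x)\dif m(y).
\]
As a function of its last variable, $\Psi_{k-1}$ is a combination of $\phi_1,\dots,\phi_{k-1}$, so it is orthogonal to $\phi_k$. Thus $\int w\dif m=0$, and the double integral is nonnegative almost everywhere by Lemma~\ref{lem:cp}(2). It follows that $\langle u_k,u_k\rangle_\Phi$ is nonincreasing in $k$, so that $\xi\preceq Y$. Theorem~\ref{thm:cost} and Lemma~\ref{lem:cp}(1) then give \eqref{eq:main}.
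\end{proof}

The class of functionals cannot be enlarged.

\begin{theorem}\label{thm:converse}
Assume that $E$ has no isolated point, and let $\Phi\ge0$ be continuous and symmetric on $E^n$. If $\E\,\Phi(\xi)\le\E\,\Phi(Y)$ for every reference measure and every orthonormal family of size $n$, then $\Phi$ is of positive type.
\end{theorem}
\begin{proof}
By continuity, it suffices to consider a configuration $\eta$ and points $x_a$ which are all distinct, and reals $w_a$ with $\sum_a w_a=0$ and $\sum_a|w_a|=1$. Let $m$ be the counting measure on all these points. Take for $\phi_1,\dots,\phi_{n-2}$ the indicators of the points of $\eta$. Let $\phi_{n-1}$ and $\phi_n$ vanish on $\eta$, with
\[
\phi_{n-1}(x_a)=\sqrt{|w_a|},\qquad \phi_n(x_a)=\operatorname{sign}(w_a)\sqrt{|w_a|}.
\]
This family is orthonormal. Expanding the square of a $2\times2$ determinant yields
\[
\E\,\Phi(Y)-\E\,\Phi(\xi)=\sum_{a,b}w_aw_b\,\Phi(\eta+\delta_{x_a}+\delta_{x_b}).\qedhere
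\]
\end{proof}

In the spirit of Hoeffding's theorem on unequal trials \cite{Ho}, the distributions of the $Y_j$ can then be made equal.

\begin{corollary}\label{cor:iid}
Let $X$ consist of $n$ i.i.d.\ points with distribution $n^{-1}\sum_jp_j$, which is $\rho/n$ for a projection DPP. Then $\xi\preceq Y\preceq X$.
\end{corollary}
\begin{proof}
Let $\Phi$ be of positive type with $\E\,\Phi(X)<\infty$, and put $\bar p_k=k^{-1}\sum_{j\le k}p_j$. All the integrals below are finite because $p_j\le n\bar p_n$. Let $I_k$ be the mean of $\Phi$ for independent points, the first $k$ with distribution $\bar p_k$ and the others with distributions $p_{k+1},\dots,p_n$. We show that $I_k\le I_{k+1}$.

Let $h(s)$ be the mean of $\Phi$ when the first $k+1$ points have distribution $\bar p_k+s(p_{k+1}-\bar p_k)$ and the others are unchanged. This is a polynomial in $s$. Lemma~\ref{lem:cp}(2), applied to $w=p_{k+1}-\bar p_k$, gives $h''\ge0$ on $[0,1]$. Hence
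\[
I_{k+1}=h\Bigl(\frac1{k+1}\Bigr)\ge h(0)+\frac{h'(0)}{k+1}=I_k.\qedhere
\]
\end{proof}

\subsection{Poisson dipoles}

For a signed measure $z$ with bounded support and total mass zero, let $\|z\|_\KR$ be the supremum of $\int f\dif z$ over $1$-Lipschitz functions $f$. By Kantorovitch--Rubinstein duality, $\|\xi-\zeta\|_\KR=W_d(\xi,\zeta)$ for two configurations of the same size.

\begin{theorem}\label{thm:dipole}
Let $\xi,\xi'$ be independent copies of a projection DPP. Let $D=\sum(\delta_y-\delta_x)$, where $(x,y)$ runs over a Poisson process on $E\times E$ of intensity $2\kappa$. Then
\[
\E\|\xi-\xi'\|_\KR\le\E\|D\|_\KR,
\]
and for every $\lambda>0$,
\begin{equation}\label{eq:bennett}
\E\,e^{\lambda\|\xi-\xi'\|_\KR}\le\E\,e^{\lambda\|D\|_\KR}
\le\exp\Bigl(2\int\bigl(e^{\lambda d(x,y)}-1\bigr)\dif\kappa\Bigr).
\end{equation}
\end{theorem}
\begin{proof}
The last inequality follows from $\|D\|_\KR\le\sum d(x,y)$ and Campbell's formula. Let $\Phi(z)$ denote either $\|z\|_\KR$ or $e^{\lambda\|z\|_\KR}$. If $\eta=\alpha-\gamma$ is a difference of configurations with total mass $-2$, then
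\[
\|\eta+\delta_x+\delta_y\|_\KR=W_d(\alpha+\delta_x+\delta_y,\gamma).
\]
By Theorem~\ref{thm:cost} and Lemma~\ref{lem:cp}(1), the kernel $\Phi(\eta+\delta_x+\delta_y)$ is thus conditionally positive for all such signed $\eta$.

Let $q$ map $E$ to a finite subset $F$ of $E$. Theorem~\ref{thm:main}, applied to the process of Lemma~\ref{lem:double}, gives
\[
\E\,\Phi(q\xi-q\xi')\le\E\,\Phi\Bigl(\sum_{v,i}\bigl(\delta_{\hat q(\hat Y_{v,i})}-\delta_v\bigr)\Bigr).
\]
We replace the independent summands by compound Poisson variables, one at a time. Consider a summand which equals $\delta_w-\delta_v$ with probability $a_w$ for each $w\ne v$, and vanishes otherwise. Let $z$ be the sum of the other terms. Let $D_s$ be an independent process which starts from $0$ and jumps by $\delta_w-\delta_v$ at rate $a_w$, and put $h(s)=\E\,\Phi(z+D_s)$. The function $h$ is smooth, since $\Phi$ grows at most exponentially with the number of jumps.

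The derivative $h''(s)$ is the mean of the quadratic form of $\Phi(\eta+\delta_x+\delta_y)$, with $\eta=z+D_s-2\delta_v$, evaluated at the measure $\sum_wa_w(\delta_w-\delta_v)$. It is nonnegative, so $h(0)+h'(0)\le h(1)$. The left side is the mean of $\Phi$ before the replacement and the right side is its mean after it. Once all summands have been replaced, Lemma~\ref{lem:double}(2) identifies their sum with $qD$. Hence
\[
\E\,\Phi(q\xi-q\xi')\le\E\,\Phi(qD).
\]

Choose maps $q$ with finite range which converge pointwise to the identity. If $d$ is bounded, dominated convergence gives the result. In general, apply this to the metric $\min(d,M)$, bound the right side by its value for $d$, and let $M$ increase to infinity on the left.
\end{proof}

\begin{remark}
The intensity $\kappa$, which would reproduce the covariance of $\xi-\xi'$, is too small. For a single uniform point in $\{0,1\}$, we have $\E\|\xi-\xi'\|_\KR=1/2$. With intensity $\kappa$, the mean number of nonzero dipoles is also $1/2$, and some of them cancel.
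\end{remark}

\subsection{Uniform bounds over a class of costs}

A maximum of functionals of positive type need not be of positive type, so suprema require another argument. Throughout this subsection the $\phi_j$ are orthonormal.

A \emph{score} is a bounded function $t:[n]\times E\to\R$. We put
\[
M_t(\xi)=\min_{\sigma\in\mathfrak S_n}\sum_jt(j,x_{\sigma(j)}),\qquad
\Lambda(t)=\sum_j\log\E\,e^{t(j,Y_j)}.
\]
Matching costs correspond to $t(j,x)=c(x,z_j)$, and linear statistics to $t(j,x)=f(x)-a_j$.

Let $\mathcal T$ be a finite set of scores, and $\pi$ a probability measure on $\mathcal T$ with full support. Let $\tau_0,\dots,\tau_L$ be positive numbers with sum $\tau$. For each $t\in\mathcal T$, suppose we are given scores $s^t_0,\dots,s^t_L$ with $t\le\sum_k s_k^t$. Put
\begin{align*}
\pi_k(t)&=\pi\{t':s_i^{t'}=s_i^t\text{ for all }i\le k\},\\
\Gamma(t)&=\sum_{k=0}^L\tau_k\Bigl(\Lambda(s_k^t/\tau_k)+\log\frac1{\pi_k(t)}\Bigr).
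\end{align*}
This is the bound on $\sum_jt(j,Y_j)$ which Chernoff's inequality and a union bound at each level provide for independent points.

\begin{theorem}\label{thm:chain}
The same bound holds for the DPP:
\[
\E\exp\Bigl(\frac1\tau\max_{t\in\mathcal T}\bigl(M_t(\xi)-\Gamma(t)\bigr)\Bigr)\le1 .
\]
\end{theorem}

The levels cannot be treated separately by Theorem~\ref{thm:main}, because one permutation must serve for all of them.

\begin{proof}
For a bounded function $g:[n]\times E\to\C$, put
\[
\Delta(g)=\det\bigl(e^{g(j,x_l)/2}\phi_j(x_l)\bigr)_{j,l\le n},\qquad
G(g)=\log\frac{|\Delta(g)|^2}{|\Delta(0)|^2},
\]
where the $x_l$ are the points of $\xi$. Almost surely $\Delta(0)\ne0$. The mean of $e^{G(g)}$ is at most $\int|\Delta(g)|^2\dif m^{\otimes n}/n!$, which is the Gram determinant of the functions $e^{g(j,\cdot)/2}\phi_j$. By Hadamard's inequality,
\begin{equation}\label{eq:hadamard}
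\E\,e^{G(g)}\le e^{\Lambda(\operatorname{Re}g)}.
\end{equation}

Fix the configuration and $t$, and drop the superscript $t$. Put $h_k=\sum_{l\le k}s_l$, $\ell_k=\sum_{l>k}\tau_l$ and $b_k=s_k/\tau_k$. For $-1\le k<L$, put $a_k=-h_k/\ell_k$, so that $a_{-1}=0$ and
\[
\ell_{k-1}a_{k-1}=\tau_kb_k+\ell_ka_k\qquad(0\le k<L).
\]
Let $\theta$ be a score and $0\le k<L$. The function $z\mapsto\Delta(b_k+z(a_k-b_k)+i\theta)$ is entire, and it is bounded on the strip $0\le\operatorname{Re}z\le1$. At $z=\ell_k/\ell_{k-1}$, the logarithm of its modulus is at most the integral of its boundary values against harmonic measure. This measure gives mass $\ell_k/\ell_{k-1}$ to the line $\operatorname{Re}z=1$. Thus there are probability measures $\omega_k,\omega_k'$ on $\R$, which depend only on $\tau_0,\dots,\tau_L$, such that
\begin{multline}\label{eq:strip}
\ell_{k-1}G(a_{k-1}+i\theta)\le\tau_k\int G\bigl(b_k+i\theta+iu(a_k-b_k)\bigr)\,\omega_k(\mathrm du)\\
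+\ell_k\int G\bigl(a_k+i\theta+iu(a_k-b_k)\bigr)\,\omega'_k(\mathrm du).
\end{multline}

At the last level, $\ell_{L-1}=\tau_L$ and $a_{L-1}=b_L-h_L/\tau_L$. Consider the entire function
\[
z\longmapsto e^{zM_{h_L}(\xi)/(2\tau_L)}\,\Delta(b_L-zh_L/\tau_L+i\theta).
\]
By definition of $M_{h_L}$, each term of its expansion over permutations is bounded on $\operatorname{Re}z\ge0$. The same argument in this half-plane, at $z=1$, gives
\begin{equation}\label{eq:half}
\ell_{L-1}G(a_{L-1}+i\theta)+M_{h_L}(\xi)\le\tau_L\int G\bigl(b_L+i\theta-iuh_L/\tau_L\bigr)\,\omega_L(\mathrm du),
\end{equation}
where $\omega_L$ is the standard Cauchy distribution. All these integrals make sense, since for a fixed configuration and a fixed real part, $G$ is bounded above.

Start from $G(a_{-1})=0$. Apply \eqref{eq:strip} for $k=0,\dots,L-1$, each time inside the last integral produced, and then apply \eqref{eq:half}. We obtain
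\[
M_t(\xi)\le M_{h_L}(\xi)\le\sum_{k=0}^L\tau_kG_k^t,
\]
where $G_k^t$ is an average of $G(b_k+i\theta)$ over scores $\theta$ in the real span of $s_0,\dots,s_k$. The averaging measure depends neither on the configuration nor on $s_{k+1},\dots,s_L$. So the random variable $G_k^t$ depends on $t$ only through $(s^t_0,\dots,s^t_k)$. By Jensen's inequality and \eqref{eq:hadamard}, $\E\,e^{G_k^t}\le e^{\Lambda(s_k^t/\tau_k)}$.

Now put
\[
R_k=\max_{t\in\mathcal T}\bigl(G_k^t-\Lambda(s_k^t/\tau_k)+\log\pi_k(t)\bigr).
\]
Summing over the distinct values of $(s_0^t,\dots,s_k^t)$ gives $\E\,e^{R_k}\le1$. Since $M_t(\xi)-\Gamma(t)\le\sum_k\tau_kR_k$ for every $t$, the convexity of the exponential concludes the proof.
\end{proof}

We deduce the determinantal form of the bracketing bound, which goes back to Ossiander \cite{Os} for independent variables. Given a finite class $\mathcal T$ of real functions and an $L^2$ norm, let $N(r,\mathcal T)$ be the least size of a partition of $\mathcal T$ whose parts $A$ satisfy $\|\max A-\min A\|\le r$, the extrema being pointwise. This is the bracketing number. For scores we use
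\[
\|t\|^2=\sum_j\E\,t(j,Y_j)^2,\qquad \bar t=\sum_j\E\,t(j,Y_j).
\]

\begin{corollary}\label{cor:bracket}
Let $\xi$ be a projection DPP.
\begin{enumerate}
\item For every finite set $\mathcal T$ of scores,
\[
\E\max_{t\in\mathcal T}\bigl(M_t(\xi)-\bar t\,\bigr)\le8\sqrt2\int_0^\infty\sqrt{\log N(r,\mathcal T)}\dif r.
\]
\item Let $\mathcal F$ be a finite class of bounded real functions on $E$. Let $\nabla\mathcal F\subset L^2(\kappa)$ consist of the functions $f(y)-f(x)$, $f\in\mathcal F$. Then
\[
\E\max_{f\in\mathcal F}\int f\dif(\xi-\rho)\le16\int_0^\infty\sqrt{\log N(r,\nabla\mathcal F)}\dif r.
\]
\end{enumerate}
\end{corollary}
\begin{proof}
Choose $r_0>0$ with $N(r_0,\mathcal T)=1$. Put $r_k=2^{-k}r_0$, $N_k=N(r_k,\mathcal T)$ and $H_k=\sum_{l\le k}\log N_l$. Let $\mathcal A_k$ be the common refinement of optimal partitions at scales $r_0,\dots,r_k$. Define $\pi$ by choosing successive subcells uniformly down to level $L$, and then a uniform element of the last cell. Each cell of $\mathcal A_k$ has mass at least $e^{-H_k}$.

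Let $u_k^t$ be the pointwise maximum of the cell of $t$ in $\mathcal A_k$. Take $s_0=u_0$ and $s_k^t=u_k^t-u_{k-1}^t$. For $k\ge1$, we have $s_k^t\le0$ and $\|s_k^t\|\le r_{k-1}$. Since $e^x\le1+x+x^2/2$ for $x\le0$,
\[
\tau_k\Lambda(s_k^t/\tau_k)\le\overline{s_k^t}+\frac{r_{k-1}^2}{2\tau_k}.
\]
Moreover $\overline{u_L^t}-\bar t\le\sqrt n\,r_L$. Hence, for every $t$,
\[
\Gamma(t)-\bar t\le\tau_0\Lambda(u_0/\tau_0)-\overline{u_0}+\sqrt n\,r_L+\sum_{k=1}^L\Bigl(\frac{r_{k-1}^2}{2\tau_k}+\tau_kH_k\Bigr).
\]
Theorem~\ref{thm:chain} and Jensen's inequality give $\E\max_t(M_t(\xi)-\Gamma(t))\le0$. Let $\tau_0$ tend to infinity, optimize the other $\tau_k$, and let $L$ tend to infinity. The left side of (1) is at most
\[
\sum_{k\ge1}r_{k-1}\sqrt{2H_k}\le4\sqrt2\sum_{l\ge1}r_l\sqrt{\log N_l}\le8\sqrt2\int_0^\infty\sqrt{\log N(r,\mathcal T)}\dif r.
\]

For (2), assume first that all $f\in\mathcal F$ factor through a map $q$ with finite range $F$, and regard them as functions on $F$. Apply (1) to the process of Lemma~\ref{lem:double}, with the scores $t((v,i),x)=f(\hat q(x))-f(v)$. The variables $M_t(\hat\xi)$ are jointly distributed as the $\int f\dif(\xi-\xi')$, and $\bar t=0$ because $\kappa$ is symmetric. By Lemma~\ref{lem:double}(2), the width $\|\max A-\min A\|$ of a set of such scores is $\sqrt2$ times the corresponding width in $L^2(\kappa)$. Jensen's inequality replaces $\xi'$ by $\rho$, which proves (2) in this case.

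In general, approximate each $f$ uniformly within $\varepsilon$ by a simple function. Widths increase by at most $4\varepsilon\sqrt n$, so the integral increases by at most $4\varepsilon\sqrt{n\log|\mathcal F|}$. Let $\varepsilon$ tend to zero.
\end{proof}

\begin{remark}
The Bernstein inequality of \cite{BD} for one linear statistic involves $\|f\|_\infty$ as well as the variance, and chaining it brings in an entropy for the uniform norm. Corollary~\ref{cor:bracket} avoids this by chaining through the brackets, which are no longer linear statistics.
\end{remark}

\section{Applications}\label{sec:app}

\subsection{Distances between two DPP}\label{sec:two}

Let $\mu_\phi,\mu_\psi$ be the distributions of the projection DPP attached to two orthonormal families of size $n$. Let $\mathcal W_c(\mu_\phi,\mu_\psi)$ be the infimum of $\E\,W_c(\xi,\zeta)$ over their couplings. For the quadratic cost, \cite[Theorem 13]{DM} bounds it by the sum of the optimal transport costs between $|\phi_j|^2m$ and $|\psi_j|^2m$. On $[0,1]$, this sum vanishes for $\phi=(1,e^{2\pi ix})$ and $\psi=(1,e^{4\pi ix})$. Yet the two joint densities, $1-\cos2\pi(x-y)$ and $1-\cos4\pi(x-y)$, are different. A bound which depends only on the moduli does hold, provided the two independent models are also independent of each other.

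\begin{corollary}\label{cor:two}
Let $\xi,\zeta$ be independent with distributions $\mu_\phi,\mu_\psi$. Let $Y,Y'$ be their independent models and $X,X'$ their i.i.d.\ models, all mutually independent. For every cost $c$,
\[
\mathcal W_c(\mu_\phi,\mu_\psi)\le\E\,W_c(\xi,\zeta)\le\E\,W_c(Y,Y')\le\E\,W_c(X,X').
\]
The last two inequalities also hold with $e^{\lambda W_c}$, $\lambda>0$, in place of $W_c$.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:cost} and Lemma~\ref{lem:cp}(1), both $W_c$ and $e^{\lambda W_c}$ are of positive type in each argument. Apply Corollary~\ref{cor:iid} to one argument, conditionally on the other, and then exchange their roles.
\end{proof}

Every upper bound on the mean cost of an i.i.d.\ bipartite matching thus holds for projection DPP, with the same constant. This identifies the worst case exactly.

\begin{corollary}
Let $c$ be a continuous cost on $[0,1]^k$, equipped with the Lebesgue measure. The supremum of $\E\,W_c(\xi,\zeta)$ over all pairs of independent projection DPP with $n$ points and constant intensity equals the value for two independent i.i.d.\ uniform samples.
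\end{corollary}
\begin{proof}
The upper bound is Corollary~\ref{cor:two}. Conversely, take $\phi_j(x)=e^{2\pi ijNx^{(1)}}$, where $x^{(1)}$ is the first coordinate. The joint density depends only on the first coordinates of the points and has period $1/N$ in each of them. As $N$ tends to infinity, the process converges in distribution to an i.i.d.\ uniform sample.
\end{proof}

For $k=2$ and $c(x,z)=|x-z|^2$, the i.i.d.\ value is $(1+o(1))\log n/(2\pi)$ by \cite{AST}. This is therefore the sharp universal bound for such DPP on the square.

\subsection{Random matrices}

The eigenvalues of a Haar unitary matrix form the projection DPP on the span of $1,z,\dots,z^{n-1}$, for the uniform measure on the circle. The functions
\[
\phi_j(z)=\frac1{\sqrt n}\sum_{k=0}^{n-1}\bigl(ze^{-2\pi ij/n}\bigr)^k
\]
form an orthonormal basis of this space, and $|\phi_j|^2$ is a rotated Fej\'er kernel. By Theorem~\ref{thm:main}, the spectrum is dominated, for every matching cost, by the $n$-th roots of unity moved by i.i.d.\ angles with the Fej\'er density.

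For the Ginibre ensemble of size $n$, the monomial basis gives $Y_j=\sqrt{\gamma_j}\,e^{iU_j}$, where $\gamma_j$ has the Gamma distribution of parameter $j$, $U_j$ is uniform, and all these variables are independent. Kostlan \cite{Ko} showed that the set of moduli of these points has exactly the distribution of the set of moduli of the eigenvalues. Theorem~\ref{thm:main} completes this by a comparison which involves the arguments. It applies equally to the truncated Ginibre process on a disc simulated in \cite{DM}.

Our last example is the planar Coulomb gas with joint density proportional to $\prod_{i<j}|z_i-z_j|^2$ with respect to $m^{\otimes n}$. The estimates of \cite{CHM,GA1} require a regular potential. The next one concerns the distance to the intensity and allows any measure on a disc.

\begin{corollary}
Let $m$ be a finite measure on $\{|z|\le R\}$ whose support has at least $n$ points. For every $u\ge0$, the associated Coulomb gas satisfies
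\[
\P\Bigl(\|\xi-\rho\|_\KR\ge2R\bigl(\sqrt{2n}+u\bigr)\Bigr)\le\frac{e^u}{(1+u)^{1+u}}.
\]
\end{corollary}
\begin{proof}
The gas is the projection DPP of the orthonormal polynomials $\phi_1,\dots,\phi_n$ of degrees $0,\dots,n-1$. For $j<n$, the function $z\phi_j$ lies in the range of $K$. Hence
\[
\int|z-w|^2\dif\kappa=2\sum_j\|(\Id-K)(z\phi_j)\|^2\le2\|z\phi_n\|^2\le2R^2.
\]
Since $\kappa$ has mass $n$, we also have $\int|z-w|\dif\kappa\le R\sqrt{2n}$. Put $s=2\lambda R$. For $0\le r\le2R$,
\[
e^{\lambda r}-1\le\lambda r+\frac{r^2}{4R^2}(e^s-1-s).
\]
Jensen's inequality and \eqref{eq:bennett} give
\[
\log\E\,e^{\lambda\|\xi-\rho\|_\KR}\le s\sqrt{2n}+e^s-1-s.
\]
We conclude by Markov's inequality, with $s=\log(1+u)$.
\end{proof}

\end{document}
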